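\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Phat}{\widehat P}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\kappahat}{\widehat\kappa}
\newcommand{\rhohat}{\widehat\rho}
\DeclareMathOperator{\var}{var}

\title{Speed and Accuracy of Perturbed MCMC from a Triangular Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov Chain Monte Carlo (MCMC) sampler is often run with an approximation
of its intended kernel. Cui, Dong, Jasra and Tong proved that if the intended
kernel has a spectral gap and the error has $L^2$ operator norm $\epsilon$,
then the approximate sampler converges geometrically to a measure within
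$\chi^2$ divergence $O(\epsilon^2)$ of the target. We prove this theorem by
computing the powers of one $2\times2$ triangular operator matrix. Each of
the three quantities in the theorem then has an exact formula, from which its
bound is immediate. The constants are explicit and the rate is optimal. We
also give short, self-contained proofs of their two companion theorems, on
geometric ergodicity and on the spectral gap of the approximate kernel.
\end{abstract}

\noindent\textbf{Key words.} Markov Chain Monte Carlo, perturbation,
spectral gap, geometric ergodicity

\section{Introduction}
MCMC estimates expectations under a distribution $\pi$ by running a Markov
kernel $P$ that preserves $\pi$. In computations, $P$ is often replaced by a
nearby kernel $\Phat$, for instance because the likelihood comes from a
numerical solver. Two questions follow. How quickly does the chain driven by
$\Phat$ settle down? How far is its limit $\pihat$ from $\pi$?

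Cui, Dong, Jasra and Tong \cite{CDJT} study these questions when $P$ mixes
geometrically and $\Phat-P$ is small. They work in two frameworks, ergodicity
and spectral gap. We regard their Theorem~3.2, which answers both questions
in the spectral gap framework, as the main theorem. It asserts the decay of
variances under $\Phat$, the convergence of $\pi\Phat^n$ to an invariant
measure $\pihat$, and a bound on the $\chi^2$ divergence of $\pihat$ from
$\pi$. The proofs discussed below treat these assertions one after another.

We obtain all three from one identity. A Markov kernel fixes the constants.
Hence, when functions are split into their $\pi$-mean and a centered part,
$\Phat$ is triangular, and
\begin{equation}\label{eq:intro}
\Phat=\begin{pmatrix}1&b\\0&T\end{pmatrix},\qquad
\Phat^n=\begin{pmatrix}1&w-wT^n\\0&T^n\end{pmatrix},\qquad
w=b(I-T)^{-1}.
\end{equation}
The hypotheses make $T$ a strict contraction and $b$ small. The bottom row of
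$\Phat^n$ gives the decay of variances. The top row is $\pi\Phat^n$, and it
tends to $\pihat=(1,w)$. The $\chi^2$ divergence is $\|w\|^2$.
Appendix~\ref{app:gap} turns this into a complete proof in three short
paragraphs.

Working modulo constants also shortens the proofs of the other two theorems
established in \cite{CDJT}, namely Theorems~2.2 and~3.4, so we include them.
No proof below relies on a result from \cite{CDJT} or from any other paper on
Markov chains.

\subsection{Related literature}
In \cite{CDJT}, variance decay comes from a double integral and a weighted
Young inequality. A second argument constructs $\pihat$ as the limit of a
Cauchy sequence in total variation. A third bounds the divergence by using
$d\pihat/d\pi$ as a test function, which presupposes that this density lies
in $L^2(\pi)$.

The closest work, and the simplest earlier treatment that we know, is by
Negrea and Rosenthal \cite{NR}. Our description and numbering follow their
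preprint of May 2017; the journal text may differ. They show by the triangle
inequality that the contraction rate increases by at most $\epsilon$
(Proposition~7), and our bound on $\|T\|$ is that same estimate. To place
$\pihat$ in $L^2(\pi)$, they expand $(P+(\Phat-P))^n$ into $2^n$ words,
regroup the words, prove a Cauchy property and identify the limit
(Proposition~3). A further argument bounds the divergence (Proposition~5).

Our proof keeps the triangle inequality and replaces the remaining steps by
\eqref{eq:intro}. The density of $\pihat$ is written down at the start, it is
square integrable by construction, and the only series involved is the
geometric series for $(I-T)^{-1}$. The ingredients are classical. The
triangular form is standard linear algebra, and the expression for $w$ is a
form of the perturbation formula for stationary distributions of Schweitzer
\cite{Sch} and Kartashov \cite{Kar}. Our contribution is the short derivation
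of the whole theorem from them. We do not claim the bounds as new.

The stability of geometric ergodicity goes back to \cite{Kar,RRS}; see
\cite{FHL} for a spectral approach under weaker closeness assumptions. The
quantitative version in \cite{CDJT} uses optimal couplings and a theorem of
Rudolf and Schweizer \cite{RS}. We use instead an elementary observation of
Hairer and Mattingly \cite{HM} on weighted norms, together with the renorming
device familiar from bounded perturbations of semigroups \cite{Pazy}. Both
are proved where they are needed.

\subsection{Notations}
Kernels are Markov kernels on a measurable space $\Omega$, and functions are
real and measurable. We write $Pf(x)=\int f(y)P(x,dy)$,
$\mu f=\int f\,d\mu$ and $(\mu P)f=\mu(Pf)$. For a probability measure $\mu$,
the inner product of $L^2(\mu)$ is $\langle\cdot,\cdot\rangle_\mu$, and
$\|\cdot\|_\mu$ denotes both its norm and the induced operator norm. The
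subspace of functions with $\mu f=0$ is $L^2_0(\mu)$. We set
\[
\var_\mu f=\|f-\mu f\|_\mu^2,\qquad
D_{\chi^2}(\nu\|\mu)=\Big\|\frac{d\nu}{d\mu}-1\Big\|_\mu^2 .
\]

\subsection{Organization}
Section~\ref{sec:erg} treats the ergodicity framework, and
Section~\ref{sec:gap} treats the spectral gap framework, including the main
theorem. Section~\ref{sec:ex} tests the constants on a two-state chain. The
proofs are in Appendices~\ref{app:erg} and~\ref{app:gap}, which can be read
independently.

\section{The Ergodicity Framework}\label{sec:erg}
Given $V:\Omega\to[1,\infty)$, let
\[
d_V(x,y)=(V(x)+V(y))1_{x\ne y},\qquad
\|\mu-\nu\|_V=\sup_{|f|\le V}|\mu f-\nu f| .
\]
The following is Theorem~2.2 of \cite{CDJT}, with both of its unspecified
constants equal to an explicit number $M$.

\begin{theorem}\label{th:erg}
Let $\lambda,\rho\in(0,1)$, $L>0$ and $N\ge1$. Assume that
$PV\le\lambda V+L$ and that, for all $x,y\in\Omega$ and $n\ge N$,
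\begin{equation}\label{eq:erghyp}
\|\delta_xP^n-\delta_yP^n\|_V\le\rho^nd_V(x,y),\qquad
\|\delta_xP-\delta_x\Phat\|_V\le\epsilon V(x).
\end{equation}
Put $M=\rho^{-N}\big(1+\frac{L}{1-\lambda}\big)$. Then
$\Phat V\le(\lambda+\epsilon)V+L$, and for all $n\ge0$,
\begin{equation}\label{eq:ergcon}
\|\delta_x\Phat^n-\delta_y\Phat^n\|_V\le M(\rho+M\epsilon)^nd_V(x,y).
\end{equation}
If $\rho+M\epsilon<1$, then $\Phat$ has exactly one invariant probability
measure.
\end{theorem}

In particular, $V$ remains a Lyapunov function when $\epsilon<1-\lambda$.

\section{The Spectral Gap Framework}\label{sec:gap}
Let $\pi$ be an invariant probability measure of $P$. In this framework,
$\rho$ denotes the operator norm of $P$ on $L^2_0(\pi)$, which is at most $1$
by Jensen's inequality. The spectral gap used in \cite{CDJT} is
\[
\kappa(P)=1-\sup_{0<\var_\pi f<\infty}\frac{\var_\pi(Pf)}{\var_\pi f}
=1-\rho^2 .
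\]
As usual, the hypothesis $\|P-\Phat\|_\pi\le\epsilon$ includes that $\Phat$
acts as a bounded operator on $L^2(\pi)$.

\subsection{Convergence and $\chi^2$ accuracy}
We first state the main theorem in the form that the proof produces. Neither
kernel has to be reversible.

\begin{theorem}\label{th:main}
Assume $\|P-\Phat\|_\pi\le\epsilon$ and $r:=\rho+\epsilon<1$.
\begin{enumerate}
\item For all $f\in L^2(\pi)$ and $n\ge0$,
\[
\|\Phat^nf-\pi\Phat^nf\|_\pi^2\le r^{2n}\var_\pi f .
\]
\item There is a $\Phat$-invariant probability measure $\pihat\ll\pi$ such
that, for all $f\in L^2(\pi)$ and $n\ge0$,
\[
|(\pihat-\pi\Phat^n)f|^2\le\frac{\epsilon^2}{(1-r)^2}\,r^{2n}\var_\pi f,
\qquad
D_{\chi^2}(\pihat\|\pi)\le\frac{\epsilon^2}{(1-r)^2}.
\]
\end{enumerate}
\end{theorem}

Theorem~3.2 of \cite{CDJT} is stated for reversible $P$ and sufficiently
small $\epsilon$, with a parameter $a\in(0,1)$ and an unspecified constant
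$C$. It follows with a single $C$ that works for every $a$.

\begin{corollary}[Theorem 3.2 of \cite{CDJT}]\label{cor:main}
Assume $\kappa=\kappa(P)>0$ and $\|P-\Phat\|_\pi\le\epsilon\le\kappa/4$. Let
$C=16/\kappa^2$, $a\in(0,1)$ and $\kappahat=(1-a)\kappa-C\epsilon^2/a$. Then
$\Phat$ has an invariant probability measure $\pihat$ with
$D_{\chi^2}(\pihat\|\pi)\le C\epsilon^2$, and for all $f\in L^2(\pi)$ and
$n\ge0$,
\[
\|\Phat^nf-\pi\Phat^nf\|_\pi^2\le(1-\kappahat)^n\var_\pi f,\qquad
|(\pihat-\pi\Phat^n)f|^2\le C\epsilon^2(1-\kappahat)^n\var_\pi f .
\]
\end{corollary}

The slightly better $\chi^2$ constant of \cite{NR}, and their bound for
general initial distributions, can be read from the same matrix; see
Remark~\ref{rem:NR}.

\subsection{Spectral gap of the perturbed kernel}
Theorem~\ref{th:main} measures variances under $\pi$, whereas
$\kappa(\Phat)$ is defined through variances under $\pihat$. Theorem~3.4 of
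\cite{CDJT} gives $\kappa(\Phat)\ge\kappa(P)-C\epsilon$ with a universal $C$,
assuming both reversibility and a density ratio bound. Either assumption is
enough, in the following sense.

\begin{theorem}\label{th:gap}
Let $\pi$ and $\pihat\ll\pi$ be invariant probability measures of $P$ and
$\Phat$, and assume $\|P-\Phat\|_\pi\le\epsilon$.
\begin{enumerate}
\item If $(1+\epsilon)^{-1}\le d\pihat/d\pi\le1+\epsilon$, then
$\kappa(\Phat)\ge\kappa(P)-4\epsilon$.
\item If $\Phat$ is reversible with respect to $\pihat$, then
$\kappa(\Phat)\ge\kappa(P)-2\epsilon$.
\end{enumerate}
\end{theorem}

Claim~1 already contains the theorem of \cite{CDJT}. Claim~2 is essentially
the reversible case of \cite[Theorem~11]{NR}, whose proof uses small sets and
Nummelin splitting. We derive it by repeated use of the Cauchy--Schwarz
inequality, a device of Lax \cite{Lax}; compare \cite[Proposition~2.8]{HSV}.

\section{Application: Sharpness on Two States}\label{sec:ex}
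Two-state chains are used in \cite{JMMD} to test total variation bounds, and
they serve equally well here. Let $\pi$ be uniform on $\{-1,1\}$, let
$0\le\rho<1$ and $|b|+|t|\le1$, and set
\[
P(x,y)=\tfrac12(1+\rho xy),\qquad
\Phat(x,y)=\tfrac12\big(1+(b+tx)y\big).
\]
In the orthonormal basis $\{1,x\}$, the kernel $\Phat$ is the matrix in
\eqref{eq:intro} with $T=t$, and $\|P-\Phat\|_\pi^2=b^2+(t-\rho)^2$.

First take $b=0$ and $t=\rho+\epsilon$. Then Claim~1 of
Theorem~\ref{th:main} is an equality, so the rate $r$ is optimal. At
$\epsilon=1-\rho$ we get $\Phat=I$, which does not mix at all. In that case
$\kappa(P)-\kappa(\Phat)=(1+\rho)\epsilon$. Letting $\rho\to1$ shows that
the constant $2$ in Theorem~\ref{th:gap} is optimal.

Next take $b=\epsilon<1-\rho$ and $t=\rho$. Then
\[
D_{\chi^2}(\pihat\|\pi)=\frac{\epsilon^2}{(1-\rho)^2}
\ge\frac{\epsilon^2}{\kappa(P)^2},
\]
so the constant $C$ in Corollary~\ref{cor:main} is optimal up to a factor of
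at most $16$.

\section{Conclusion}
Once the constants are split off, a perturbed kernel is described by a
contraction $T$ and a small functional $b$. Its convergence speed is governed
by the powers of $T$, and its bias is exactly $b(I-T)^{-1}$. The main theorem
of \cite{CDJT} follows by taking norms, and the two companion theorems follow
from the same contraction estimate after a change of norm.

\appendix

\section{Proof for the ergodicity framework}\label{app:erg}
\begin{proof}[Proof of Theorem~\ref{th:erg}]
Testing the second bound in \eqref{eq:erghyp} with $V$ gives
$\Phat V\le PV+\epsilon V\le(\lambda+\epsilon)V+L$. So both kernels act on
the functions $f$ with $f/V$ bounded. For such $f$, define the seminorm
\[
[f]=\sup_{x,y}\frac{|f(x)-f(y)|}{V(x)+V(y)} .
\]
If $|f|\le V$, then $[f]\le1$. Conversely, if $[f]\le1$, then
$f(x)-V(x)\le f(y)+V(y)$ for all $x,y$, so $|f-c|\le V$ with $c=\sup(f-V)$.

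We claim that for all $n\ge0$,
\begin{equation}\label{eq:semi}
[P^nf]\le M\rho^n[f],\qquad [(\Phat-P)f]\le\epsilon[f].
\end{equation}
After scaling $f$ and subtracting a constant, it suffices to bound the left
sides by $M\rho^n$ and $\epsilon$ when $|f|\le V$. Hypothesis
\eqref{eq:erghyp} gives the second bound, and the first for $n\ge N$. For
$n<N$, the drift condition gives
$|P^nf|\le\lambda^nV+L/(1-\lambda)\le M\rho^nV$.

Now let $[f]_*=\sup_{n\ge0}\rho^{-n}[P^nf]$. This seminorm satisfies
$[f]\le[f]_*\le M[f]$ and $[Pf]_*\le\rho[f]_*$. With $r=\rho+M\epsilon$,
\[
[\Phat f]_*\le[Pf]_*+M[(\Phat-P)f]\le r[f]_* .
\]
Hence $[\Phat^nf]\le Mr^n[f]$, and taking the supremum over $|f|\le V$ gives
\eqref{eq:ergcon}.

Suppose $r<1$ and fix $z\in\Omega$. As in \cite{CDJT}, we integrate
\eqref{eq:ergcon} with $y=z$ against $\Phat(z,dx)$ to get
\[
\|\delta_z\Phat^{n+1}-\delta_z\Phat^n\|_V\le Mr^n\big(\Phat V(z)+V(z)\big).
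\]
So $\delta_z\Phat^n$ converges in total variation to a probability measure
$\pihat$. By \eqref{eq:ergcon}, $\Phat^nf(x)\to\pihat f$ for every $x$ and
every bounded $f$. Replacing $f$ by $\Phat f$ shows that $\pihat$ is
invariant. If $\nu$ is any invariant probability measure, bounded convergence
gives $\nu f=\nu\Phat^nf\to\pihat f$, so $\nu=\pihat$.
\end{proof}

\section{Proofs for the spectral gap framework}\label{app:gap}
Norms without a subscript are those of $L^2(\pi)$, or the induced norms of
operators and functionals.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the orthogonal splitting $L^2(\pi)=\mathbb R\oplus L^2_0(\pi)$. A function
$f$ becomes the column with entries $\pi f$ and $f_0=f-\pi f$, where
$\|f_0\|^2=\var_\pi f$. Since $P1=\Phat1=1$ and $\pi P=\pi$,
\[
P=\begin{pmatrix}1&0\\0&S\end{pmatrix},\qquad
\Phat=\begin{pmatrix}1&b\\0&T\end{pmatrix},\qquad \|S\|=\rho .
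\]
Both $b$ and $T-S$ are blocks of $\Phat-P$, so $\|b\|\le\epsilon$ and
$\|T\|\le r<1$. Therefore $w=b(I-T)^{-1}=\sum_{k\ge0}bT^k$ is a functional on
$L^2_0(\pi)$ with $\|w\|\le\epsilon/(1-r)$. We also write $w$ for the
function in $L^2_0(\pi)$ that represents it.

Define the signed measure $d\pihat=(1+w)\,d\pi$, which has mass one and acts
on functions as the row $(1,w)$. From $b=w-wT$ we get $(1,w)\Phat=(1,w)$, so
$\pihat$ is invariant, and
\begin{equation}\label{eq:power}
\Phat^n=\begin{pmatrix}1&\sum_{k<n}bT^k\\0&T^n\end{pmatrix}
=\begin{pmatrix}1&w-wT^n\\0&T^n\end{pmatrix}.
\end{equation}

The bottom row, the top row and the definition of $\pihat$ give, in turn,
\begin{equation}\label{eq:three}
\Phat^nf-\pi\Phat^nf=T^nf_0,\qquad
(\pihat-\pi\Phat^n)f=\langle w,T^nf_0\rangle_\pi,\qquad
D_{\chi^2}(\pihat\|\pi)=\|w\|^2 .
\end{equation}
Inserting $\|T\|\le r$ and $\|w\|\le\epsilon/(1-r)$ yields the three bounds.
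The middle identity also gives $\pihat(A)=\lim_n\pi\Phat^n(A)\ge0$ for every
measurable $A$, so $\pihat$ is a probability measure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $\rho=\sqrt{1-\kappa}\le1-\kappa/2$, we have $1-r\ge\kappa/4$, so
$(1-r)^{-2}\le C$. Since $2\rho\epsilon\le a\kappa+\epsilon^2/(a\kappa)$ and
$a\kappa\le1$,
\[
r^2=1-\kappa+2\rho\epsilon+\epsilon^2
\le1-(1-a)\kappa+\frac{2\epsilon^2}{a\kappa}\le1-\kappahat .
\]
Now apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}\label{rem:NR}
The conclusions of \cite[Theorem~8]{NR} also follow. If
$d\nu=(1+u)\,d\pi$ with $u\in L^2_0(\pi)$, then \eqref{eq:power} gives
$\nu\Phat^n-\pihat=(0,(u-w)T^n)$, whose norm is at most $r^n\|u-w\|$.
Moreover, $(0,w-wS)=(1,w)(\Phat-P)$. Taking norms, as in
\cite[Proposition~5]{NR}, gives
$(1-\rho)\|w\|\le\epsilon\sqrt{1+\|w\|^2}$. Hence $(1-r)^2$ may be replaced
by $(1-\rho)^2-\epsilon^2$ throughout Theorem~\ref{th:main}.
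\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Let $\rhohat\le1$ be the norm of $\Phat$ on $L^2_0(\pihat)$. Since
$\kappa(P)-\kappa(\Phat)=(\rhohat-\rho)(\rhohat+\rho)$, it suffices to prove
$\rhohat\le\rho+2\epsilon$ for Claim~1 and $\rhohat\le\rho+\epsilon$ for
Claim~2. Both are trivial if $r=\rho+\epsilon\ge1$, so assume $r<1$.

\smallskip\noindent\textbf{Claim 1.}
Because $\var_\mu f=\min_c\|f-c\|_\mu^2$, the variances under $\pi$ and
$\pihat$ agree within a factor $1+\epsilon$. By Theorem~\ref{th:main},
\[
\var_{\pihat}(\Phat f)\le(1+\epsilon)r^2\var_\pi f
\le(1+\epsilon)^2r^2\var_{\pihat}f .
\]
Thus $\rhohat\le(1+\epsilon)r\le\rho+2\epsilon$.

\smallskip\noindent\textbf{Claim 2.}
We first check that the given $\pihat$ is the measure $d\mu=(1+w)\,d\pi$
constructed above. For bounded $f$, \eqref{eq:three} shows that
$\Phat^nf\to\mu f$ in $L^2(\pi)$, and hence in $\pihat$-probability, since
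$\pihat\ll\pi$. Bounded convergence gives
$\pihat f=\pihat\Phat^nf\to\mu f$, so $\pihat=\mu$.

Now let $f$ be bounded, with $\pihat f=0$ and $\|f\|_{\pihat}=1$.
Reversibility gives
\[
\|\Phat^mf\|_{\pihat}^2=\langle f,\Phat^{2m}f\rangle_{\pihat}
\le\|\Phat^{2m}f\|_{\pihat}.
\]
By induction, $\|\Phat f\|_{\pihat}^m\le\|\Phat^mf\|_{\pihat}$ for
$m=1,2,4,\dots$. Since $\Phat^{2m}f-T^{2m}f_0$ is constant and $\pihat f=0$,
for these $m$ we have
\[
\|\Phat f\|_{\pihat}^{2m}\le\langle f,\Phat^{2m}f\rangle_{\pihat}
=\langle(1+w)f,\,T^{2m}f_0\rangle_\pi
\le r^{2m}\,\|(1+w)f\|\,\|f_0\| .
\]
Taking $2m$-th roots and letting $m\to\infty$ gives
$\|\Phat f\|_{\pihat}\le r$. Bounded functions are dense in
$L^2_0(\pihat)$, so $\rhohat\le r$.
\end{proof}

\end{document}
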